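# The Cost of Dropping Function Values from Lyapunov Analyses of First-Order Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much acceleration can be certified on smooth strongly convex functions by Lyapunov functions that contain gradients but no function values. Let $\kappa$ be the condition ratio. For linear time-invariant methods and certificates spanning $T$ consecutive gradients, the best rate is exactly the root of $\kappa(1-\rho)^2=1-\rho^{2T}$ in $(0,1)$. Consequently the hierarchy of Lee and Seiler need not be exact at any finite $T$. The primary result applies to every deterministic gradient-span method, with Lyapunov functions of any form and gradients taken at arbitrary points. It shows that any polynomial improvement on gradient descent requires $\Omega(\log\kappa/\log\log\kappa)$ gradients in the Lyapunov function. This is nearly tight: we construct a periodic method for which $O(\log\kappa)$ gradients certify the rate $1-\Omega(\kappa^{-1/2-\varepsilon})$.

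## I. Introduction

Worst-case guarantees for first-order methods come in two forms. Finite step bounds are computed exactly by performance estimation [2], [3]. Asymptotic rates are usually certified by integral quadratic constraints [4] or Lyapunov functions [5], [6]. The standard certificates of acceleration contain function values, either explicitly or inside the running sum of an integral constraint, although the methods themselves never evaluate the function.

Lee and Seiler [1] showed that function values can be removed from the finite step problem without loss. They also proposed an asymptotic test that uses only $T$ consecutive points and gradients. It matched their finite step computations for the heavy-ball method at $T=3$, and they raised the question of its exactness for large $T$. Behind this lies a more basic question: does a Lyapunov proof of acceleration need function values, and how many gradients does it take to replace them?

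We answer both questions. The results are stated in Section IV and may be summarized as follows.

1. Over all linear time-invariant (LTI) methods, the best rate certifiable from $T$ consecutive gradients solves $\kappa(1-\rho)^2=1-\rho^{2T}$. An explicit two-state method attains it. Full acceleration therefore needs $T$ of order $\sqrt\kappa$, and no finite $T$ is exact for the triple momentum method [7].
2. No deterministic method, even a nonlinear and adaptive one, can gain more than a factor $T^{O(T)}$ over gradient descent from the consistency of $T$ gradients at a time.
3. Periodic linear methods gain a factor $2^{\Omega(T)}$, until they are within a factor $\kappa^{\varepsilon}$ of full acceleration.

The number of gradients needed to replace function values is thus $\log\kappa$, up to a factor $\log\log\kappa$.

The two extreme cases were known. For $T=1$ only a sector condition is available, and gradient descent is optimal; see [9] for LTI methods and [10] for a related bound on general methods. For $T=\infty$ the rate $1-\kappa^{-1/2}$ is attained in [7] and shown optimal in [8]. Recent papers describe the exact rate of a given LTI method through rotating geometric trajectories, and show that finite-lag certificates approach it [11], [12]. Our question is different, since we remove function values and optimize over the method. We know of no earlier answer for $1<T<\infty$.

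Several of the tools are borrowed. The duality between multipliers and rotating trajectories appears in [11]–[13], and our use of Harnack's inequality is a form of the gain margin argument in [14]. The general lower bound is a resisting oracle in the sense of [15]. Its main new ingredient is a concave function of the multiplier, modeled on parallel sums [16], that is well behaved under Schur complements. The periodic method nests accelerated inexact proximal iterations [17], [18].

**Notation:** The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The conjugate transpose of $\zeta$ is $\zeta^*$, and $\succeq$ is the semidefinite order. The set $\mathcal H_n$ consists of the $n\times n$ doubly hyperdominant matrices, meaning those with nonpositive off-diagonal entries and nonnegative row and column sums.

## II. Problem Statement

### A. Terminology

Fix $0<m<L$ and let $\kappa:=L/m$. The class $S_{m,L}$ consists of the $m$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradients. The dimension $d$ is arbitrary.

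A *method* is a deterministic rule with a state $x_k$. The query $y_k$ is a function of $(k,x_k)$. After an answer $u_k$ is received, the next state is a function of $(k,x_k,u_k)$. The initial state is determined by the starting point $y_0$. A *span method* satisfies $y_k\in y_0+\operatorname{span}\{u_0,\dots,u_{k-1}\}$ whatever the answers are. A *linear method* is a span method of the form

$$x_{k+1}=(A_k\otimes I_d)x_k+(B_k\otimes I_d)u_k,\qquad y_k=(C_k\otimes I_d)x_k, \tag{1}$$

where some vector $\xi$ satisfies $A_k\xi=\xi$ and $C_k\xi=1$ for all $k$, and the initial state is $\xi\otimes y_0$. It is LTI if the matrices are constant.

A *run* is any sequence obeying the update rule, from any state and with arbitrary answers. The pairs $(y_k,u_k)$ are its *samples*.

### B. Performance Bounds

**Definition 1.** A set of samples is *consistent with $y_*$* if some $f\in S_{m,L}$ minimized at $y_*$ satisfies $\nabla f(y_i)=u_i$ on the set. A run is *$T$-consistent* if every set of at most $T$ consecutive samples is consistent with one fixed $y_*$.

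The interpolating function may change from one window to the next. A linear method has *window-$T$ rate* $\rho$ if every $T$-consistent run, begun at any time $k$ in any state, satisfies
$$\|y_{k+j}-y_*\|\le c\rho^j\|x_k-\xi\otimes y_*\|$$
with $c$ independent of the run and of $d$.

**Definition 2.** A *value-free Lyapunov function* with $r$ gradients and rate $\rho$ is a real-valued expression
$$V_k=V_k\big(x_k,\,y_*,\,\nabla f(\hat y_{k,1}),\dots,\nabla f(\hat y_{k,r})\big).$$
Each probe $\hat y_{k,i}$ may be any function of $k$, $x_k$, $y_*$ and the preceding gradients in the list. For every $d$, $k$, state $x_k$, and $f\in S_{m,L}$ with minimizer $y_*$, the step with $u_k=\nabla f(y_k)$ must satisfy

$$\|y_k-y_*\|^2\le V_k,\qquad V_{k+1}\le\rho^2V_k. \tag{2}$$

At initial states, $V_0\le c\|y_0-y_*\|^2$ is required with $c$ independent of $d$ and $f$. The Lyapunov function has *window $T$* if its probes are $y_k,\dots,y_{k+T-2}$.

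No form or regularity is imposed on $V_k$. As in the usual matrix inequality tests, (2) is required at every state. Stored gradients are therefore assumed to come from $f$ only if they are counted among the $r$ gradients.

Unless stated otherwise, coordinates are shifted so that $y_*=0$.

## III. Technical Results

The first two subsections relate Lyapunov functions to hyperdominant matrices. The remaining ones contain the estimates behind the main results.

### A. Interpolation Conditions

For samples $(y_i,u_i)$, $i=1,\dots,n$, and an $n\times n$ matrix $H$, define

$$v_i:=u_i-my_i,\qquad w_i:=Ly_i-u_i,\qquad Q(H):=\sum_{i,j}H_{ij}\langle v_i,w_j\rangle. \tag{3}$$

**Lemma 1** ([1, Lemmas 4 and 8]). *The samples are consistent with $y_*=0$ if and only if $Q(H)\ge0$ for all $H\in\mathcal H_n$. The cone $\mathcal H_n$ is generated by the matrices obtained by deleting the first row and column of $I-P$, where $P$ is a permutation matrix of order $n+1$.*

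### B. Lyapunov Functions and Consistent Runs

**Lemma 2.** *If a method has a value-free Lyapunov function with window $T$ and rate $\rho$, then every $T$-consistent run satisfies $\|y_k\|=O(\rho^k)$. Conversely, a linear method with window-$T$ rate $\rho>0$ has such a Lyapunov function.*

*Proof.* Each instance of (2) involves one state and at most $T$ consecutive samples. In a $T$-consistent run these samples come from some $f\in S_{m,L}$. Thus (2) holds along the run.

For the converse, let $V_k$ be the supremum of $\rho^{-2j}\|y_{k+j}\|^2$ over $j\ge0$ and over all $T$-consistent runs from $(k,x_k)$ whose first $T-1$ answers are the given gradients. Then $\|y_k\|^2\le V_k\le c^2\|x_k\|^2$. Prepending $(y_k,u_k)$ to a run admitted in $V_{k+1}$ creates one new window, and $f$ interpolates it. The result is admitted in $V_k$, so $V_{k+1}\le\rho^2V_k$. ∎

### C. Factorization of Time-Invariant Multipliers

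Let $0<\rho<1$ and $q:=\rho^2$. For $H\in\mathcal H_T$, indexed by $0,\dots,T-1$, define
$$M_H(z):=\sum_{i,j}H_{ij}\,q^i z^{j-i}.$$

**Lemma 3.** *Suppose $M_H(\rho)\ne0$. Then $M_H=c(1-\chi_-)(1-\chi_+)$, where $c>0$, the function $\chi_\pm$ is a nonnegative combination of $z^{\pm1},\dots,z^{\pm(T-1)}$, and $\chi_\pm(\rho)<1$. Moreover,*

$$0<\frac{1-\chi_+(q)}{1-\chi_-(1)}\le\frac{1-q^T}{1-q}. \tag{4}$$

*Proof.* The symmetric part of $H$ is diagonally dominant, so $M_H(\rho)=\sum H_{ij}\rho^i\rho^j\ge0$. Hence $M_H(\rho)>0$. Write $M_H=\sum_{|n|<T}M_nz^n$. The numbers $-M_n\rho^n/M_0$, $n\neq0$, are nonnegative with sum less than one, so they form the step distribution of a killed random walk. The stated factorization is the Wiener–Hopf factorization of this walk [19, Sec. XVIII.3]. The functions $\chi_\pm(\rho e^{i\theta})$ are the transforms of its defective strict ladder height distributions.

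The row and column sums of $H$ are nonnegative. Therefore

$$M_H(q)=\sum_{i,j}q^jH_{ij}\ \ge\ q^{T-1}\sum_{i,j}H_{ij}\ \ge\ q^{T-1}M_H(1). \tag{5}$$

Set $\alpha:=1-\chi_+(q)$ and $\beta:=1-\chi_-(1)$. Both lie in $(0,1]$ because $q<\rho<1$. The signs and degrees of $\chi_\pm$ give
$$\chi_-(q)\ge(1-\beta)/q,\qquad q^{T-1}\chi_+(1)\le1-\alpha.$$
Substitution in (5) yields
$$\alpha\Big(1-\frac{1-\beta}{q}\Big)\ge\beta\,(q^{T-1}-1+\alpha).$$
This rearranges to $\alpha(1-\beta)/\beta\le q+\dots+q^{T-1}$. Adding $\alpha\le1$ proves (4). ∎

### D. A Concave Function of the Multiplier

Fix $T$ and put
$$G_T:=(20T)^{2T}.$$
Write a real $n\times n$ matrix as $H=S+Z$, with $S$ symmetric and $Z$ skew-symmetric. For $n\le T$, let $\mathcal K_n$ be the cone of matrices with $S\pm iZ/T\succeq0$. These cones are preserved by real congruences.

We have $\mathcal H_n\subset\mathcal K_n$. Indeed, each matrix $I-P$ in Lemma 1 is normal, and its eigenvalues satisfy
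$$|\operatorname{Im}\lambda|\le\cot\!\big(\tfrac{\pi}{n+1}\big)\operatorname{Re}\lambda\le T\operatorname{Re}\lambda.$$

Let $t_j:=j/(2T^2)$ for $j=1,\dots,T$. For $H\in\mathcal K_n$ and $a\in\mathbb R^n$, define

$$W_H(a):=3a^\top Sa+\frac1T\sum_{j=1}^T\ \inf_{\zeta\in\mathbb C^n}\Big[\zeta^*(S+it_jZ)\zeta-2\operatorname{Re}\zeta^*Sa\Big]. \tag{6}$$

Since $S+it_jZ\succeq S/2$, each infimum lies in $[-2a^\top Sa,\,0]$. Thus

$$a^\top Ha\le W_H(a)\le3a^\top Ha. \tag{7}$$

The map $H\mapsto W_H(a)$ is an infimum of linear functions, so it is concave and upper semicontinuous. We set $W=0$ when $n=0$.

The next lemma bounds the change in $W$ when one index is eliminated.

**Lemma 4.** *Let $H\in\mathcal K_n$ have $S\succ0$. Let $H^\circ$ be the Schur complement of $H_{nn}$, and let $a^\circ$ consist of the first $n-1$ entries of $a$. Set*
$$\alpha:=(H^\top a)_n/H_{nn},\qquad \beta:=(Ha)_n/H_{nn}.$$
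*Then $H^\circ\in\mathcal K_{n-1}$ and*

$$W_H(a)\le W_{H^\circ}(a^\circ)+H_{nn}\big(G_T\beta^2-\alpha^2/G_T\big). \tag{8}$$

*Proof.* Scale $H$ so that $H_{nn}=1$. Let $e$ be the last coordinate vector, and let $E$ extend a vector of length $n-1$ to the unique vector in the kernel of $e^\top H$ with those first entries. Then $H^\circ=E^\top HE\in\mathcal K_{n-1}$, and $a=\bar a+\beta e$ with $\bar a:=Ea^\circ$. Moreover, $W_{H^\circ}(a^\circ)$ equals the expression (6) for $W_H(\bar a)$, with each infimum restricted to $e^\top H\zeta=0$.

Change coordinates so that $S=I$. Then $\|e\|=1$ and $\|Z\|\le T$. Define
$$\eta(t):=e^\top(I+itZ)^{-1}\bar a,\qquad \varphi(t):=e^\top(I+Z)(I+itZ)^{-1}\bar a,$$
and let $D^2:=\frac1T\sum_j|\varphi(t_j)|^2$.

The unrestricted minimizer for $t_j$ is $\zeta_j=(I+it_jZ)^{-1}\bar a$. It violates the restriction by $e^\top H\zeta_j=\varphi(t_j)$. Since $\|H^\top e\|^2\le2T^2$ and $I+it_jZ\succeq I/2$, the restriction raises that infimum by at least $|\varphi(t_j)|^2/(4T^2)$. Hence

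$$W_H(\bar a)\le W_{H^\circ}(a^\circ)-\frac{D^2}{4T^2}. \tag{9}$$

We next bound $\eta(0)$ by $D$. The function $\varphi(t)\det(I+itZ)$ is a polynomial of degree at most $T-1$. The determinant equals $\prod_l(1-t^2\omega_l^2)$, where $\pm i\omega_l$ are the nonzero eigenvalues of $Z$. It lies in $(0,1]$ at every $t_j$, and it is at least one at $t=-i$. Also $\varphi(-i)=\eta(0)$.

Apply Lagrange interpolation at the nodes $t_j$. Their spacing is $1/(2T^2)$ and $|t_j+i|\le1.12$. The moduli of the basis polynomials at $-i$ therefore sum to at most
$$\sum_{j=1}^T\frac{(2.24\,T^2)^{T-1}}{(j-1)!\,(T-j)!}=\frac{(4.48\,T^2)^{T-1}}{(T-1)!}\le(13T)^{T-1}.$$
It follows that

$$|\eta(0)|\le\Lambda D,\qquad \Lambda:=\sqrt T\,(13T)^{T-1}. \tag{10}$$

The identity $(1-it)\eta(t)=\eta(0)-it\varphi(t)$ also gives $|\eta(t_j)|\le\Lambda D+|\varphi(t_j)|$.

In these coordinates $W_H$ is the quadratic form of $3I-\frac1T\sum_j(I+it_jZ)^{-1}$. Its cross term between $e$ and $\bar a$ is
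$$3\eta(0)-\frac1T\sum_j\operatorname{Re}\eta(t_j),$$
which has modulus at most $5\Lambda D$. Using (7) and (9),
$$W_H(a)-W_{H^\circ}(a^\circ)\le3\beta^2+10\Lambda D|\beta|-\frac{D^2}{4T^2}\le(3+200\Lambda^2T^2)\beta^2-\frac{D^2}{8T^2}.$$

Finally, $e^\top H\bar a=0$ implies $\alpha=\beta+2\eta(0)$, so $\alpha^2\le2\beta^2+8\Lambda^2D^2$. Since $G_T\ge204\Lambda^2T^2$, we obtain $\alpha^2/G_T\le\beta^2+D^2/(8T^2)$. Adding this to the last display proves (8). ∎

### E. Extending a Consistent Set of Samples

A *configuration* consists of a subspace $\mathcal E\subset\mathbb R^d$, a nonzero vector $p\perp\mathcal E$, and $n\le T$ samples with
$$u_i\in\mathcal E,\qquad y_i\in a_ip+\mathcal E$$
for some scalars $a_i$. The vector $p$ represents the part of the initial error that the answers have not yet revealed. The configuration is *safe* if

$$Q(H)\ge mL\|p\|^2\big(W_H(a)-a^\top Ha\big)\quad\text{for all }H\in\mathcal K_n. \tag{11}$$

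By (7) and Lemma 1, the samples of a safe configuration are consistent. A configuration with no samples is safe. Safety is preserved when $\mathcal E$ is enlarged within $p^\perp$. It is also preserved when a sample is deleted, as is seen by padding $H$ with zeros.

**Lemma 5.** *Assume $\delta:=8G_T/\kappa<1$. Take a safe configuration with $n-1\le T-1$ samples and a point $y_n\in a_np+\mathcal E$. Let $e\perp\mathcal E$ be a unit vector with $c:=\langle e,p\rangle=\sqrt\delta\,\|p\|$. Then there is $u_n\in\mathcal E':=\mathcal E+\mathbb Re$ for which the $n$ samples form a safe configuration with $\mathcal E'$ and $p':=p-ce$.*

*Proof.* We prove (11) for the $n$ samples with the old value $\|p\|$. This suffices by (7), because $\|p'\|^2=(1-\delta)\|p\|^2$. Let $\Psi(u_n,H)$ be the left side of (11) minus its right side.

First fix $H\in\mathcal K_n$ with $S\succ0$, and use the notation of Lemma 4. Put
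$$\tilde v:=\sum_iH_{in}v_i/H_{nn},\qquad \tilde w:=\sum_jH_{nj}w_j/H_{nn}.$$
The definition of the Schur complement gives
$$Q(H)=Q(H^\circ)+H_{nn}\langle\tilde v,\tilde w\rangle,\qquad a^\top Ha=a^{\circ\top}H^\circ a^\circ+H_{nn}\alpha\beta.$$
Safety of the old samples and (8) now imply

$$\frac{\Psi(u_n,H)}{H_{nn}}\ge\langle\tilde v,\tilde w\rangle+mL\|p\|^2\Big(\alpha\beta-G_T\beta^2+\frac{\alpha^2}{G_T}\Big). \tag{12}$$

Modulo $\mathcal E$ we have $\tilde v\equiv u_n-m\alpha p$ and $\tilde w\equiv L\beta p-u_n$. We can therefore choose $u_n\in\mathcal E'$ so that
$$\tilde v=\gamma e-m\alpha p,\qquad \gamma:=c(L\beta+m\alpha)/2.$$
Then $\tilde v\perp\mathcal E$ and $\tilde w\equiv L\beta p-\gamma e$. Hence
$$\langle\tilde v,\tilde w\rangle+mL\|p\|^2\alpha\beta=\frac{c^2}{4}(L\beta+m\alpha)^2\ge\delta\|p\|^2\Big(\frac{L^2\beta^2}{8}-\frac{m^2\alpha^2}{4}\Big).$$
Here $\delta L^2/8=mLG_T$ and $\delta m^2/4\le mL/G_T$. The right side of (12) is thus nonnegative.

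This shows that $\sup_{u\in\mathcal E'}\Psi(u,H)\ge0$ whenever $S\succ0$. The supremum is convex in $H$ and finite at $H=I$. Applying the inequality to $(1-\epsilon)H+\epsilon I$ and letting $\epsilon\to0$ extends it to all of $\mathcal K_n$.

It remains to find one answer that works for every $H$. The function $\Psi$ is concave and continuous in $u$, since its quadratic part is $-H_{nn}\|u\|^2$. It is convex and lower semicontinuous on the compact convex set $\{H\in\mathcal K_n:\operatorname{tr}H=1\}$. Sion's minimax theorem [20] gives $\sup_u\min_H\Psi(u,H)\ge0$. The minimum is upper semicontinuous in $u$. It tends to $-\infty$ as $\|u\|\to\infty$, by taking $H=I/n$. The supremum is therefore attained, and a maximizer is the required $u_n$. ∎

### F. Nested Proximal Steps

Fix an integer $s\ge1$, and set
$$\nu:=2^s,\qquad n_s:=12s2^s,\qquad \sigma_j:=L\nu^{-2j}.$$
Let $h(y)=\sum_i\tau_i(y-c_i)$ be a known affine map with $\tau_i\ge0$. The procedures below are linear: each query is an affine combination of $c$ and the $c_i$, plus a linear combination of earlier answers, with coefficients fixed in advance.

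**Lemma 6.** *For each $j\ge0$ there is a procedure $\mathrm{Step}_j(h,c)$ that makes at most $2n_s^j$ queries. At each query it retains at most $jn_s+1$ earlier samples, according to a fixed schedule. Suppose that at each query the retained samples and the new one are interpolated by some function in $S_{m,L}$. Then the last sample $(y,u)$ satisfies*

$$\langle g,c-y\rangle\ge\frac{\|g\|^2}{2\sigma_j},\qquad g:=u+h(y). \tag{13}$$

*Proof.* Note that (13) is equivalent to $\|g+\sigma_j(y-c)\|\le\sigma_j\|y-c\|$.

For $j=0$, query $c$ and retain the sample $(c,u')$. Then query
$$y=c-\frac{u'+h(c)}{L+\sum_i\tau_i}.$$
We have $g+L(y-c)=u-u'$, whose norm is at most $L\|y-c\|$.

For $j\ge1$, write $\sigma=\sigma_j$, $\tau=\sigma_{j-1}$, $\theta=1/\nu$, and $h'(y)=h(y)+\sigma(y-c)$. Put $n=\nu(6s+5)$. Make the $n+2\le n_s$ calls $\mathrm{Step}_{j-1}(h',b_i)$, $i=0,\dots,n+1$, and retain the last sample $(y_i,u_i)$ of each. With $g_i:=u_i+h'(y_i)$, the centers are given by $b_0=z_0=c$,
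$$b_i=\frac{y_{i-1}+\theta z_{i-1}}{1+\theta},\qquad z_i=\frac{z_{i-1}+\theta(y_i-g_i/\sigma)}{1+\theta}\qquad(1\le i\le n),$$
and $b_{n+1}=z_n$. The counts of queries and retained samples follow by induction, as does

$$\langle g_i,b_i-y_i\rangle\ge\|g_i\|^2/(2\tau). \tag{14}$$

At the final query, all $n+2$ samples $(y_i,u_i)$ are interpolated by a single convex function. Adding a quadratic with gradient $h'$ gives a $\sigma$-strongly convex function $\phi$ with $\nabla\phi(y_i)=g_i$. For the rest of this proof, translate so that $\phi$ has minimum zero at the origin.

Let $E_i:=\phi(y_i)+\frac\sigma2\|z_i\|^2$. By (14),
$$\phi(y_0)\le\langle g_0,y_0\rangle\le\langle g_0,c\rangle-\frac{\|g_0\|^2}{2\tau}\le\frac\tau2\|c\|^2,$$
so $E_0\le\tau\|c\|^2$. Strong convexity of $\phi$ and convexity of the squared norm give
$$(1+\theta)\phi(y_i)-\phi(y_{i-1})\le(1+\theta)\langle g_i,y_i-b_i\rangle+\theta\langle g_i,z_{i-1}\rangle-\frac{\theta\sigma}{2}\|y_i\|^2,$$
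$$(1+\theta)\|z_i\|^2\le\|z_{i-1}-\theta g_i/\sigma\|^2+\theta\|y_i\|^2.$$
Add $\sigma/2$ times the second inequality to the first, and use (14) with $\theta^2/\sigma=1/\tau$. The result is $(1+\theta)E_i\le E_{i-1}$. Since $(1+\theta)^n\ge32\nu^6$, we get $\|z_n\|\le\|c\|/(4\nu^2)$.

For the last call, (14) and $\langle g_{n+1},y_{n+1}\rangle\ge0$ give
$$\|g_{n+1}\|\le2\tau\|z_n\|\le\sigma\|c\|/2.$$
Strong convexity then gives $\|y_{n+1}\|\le\|c\|/2$. Hence $\|g_{n+1}\|\le\sigma\|y_{n+1}-c\|$, which is (13). ∎

## IV. Performance Bounds

### A. Time-Invariant Methods

Let $\rho_T\in(0,1)$ be the solution of

$$\kappa(1-\rho)^2=1-\rho^{2T}. \tag{15}$$

It exists and is unique, because (15) can be written as $\kappa(1-\rho)=1+\rho+\dots+\rho^{2T-1}$.

**Theorem 1.** *(a) If all $T$-consistent runs of an LTI method satisfy $\|y_k-y_*\|=O(\rho^k)$, then $\rho\ge\rho_T$.*

*(b) Let $\rho=\rho_T$ and $b:=(\rho^2-\rho^{2T})/(1-\rho^{2T})$. The LTI method*

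$$s_{k+1}=\rho\,(s_k+2u_k-2my_k),\qquad y_{k+1}=\frac{b(Ly_k-u_k)-s_{k+1}}{L-m} \tag{16}$$

*has window-$T$ rate $\rho_T$.*

*Proof.* (a) Suppose $\rho<\rho_T$. Increase $\rho$ slightly, keeping $\rho<\rho_T$, so that $A$ has no eigenvalue of modulus $\rho$ and all $T$-consistent runs decay at a strictly smaller rate. Put $q=\rho^2$ and $\Gamma(z):=C(zI-A)^{-1}B$.

Consider the scalar function $f(y)=my^2/2$. Its runs from the states $B$ and $\xi$ have $z$-transforms
$$\frac{z\Gamma(z)}{1-m\Gamma(z)}\qquad\text{and}\qquad\frac{z}{(z-1)(1-m\Gamma(z))}.$$
Both are analytic on $|z|\ge\rho$. Hence $1-m\Gamma$ has no zero there, and $\Gamma$ has a pole at $1$. It follows that
$$R:=\frac{1-L\Gamma}{1-m\Gamma}$$
is analytic on $|z|\ge\rho$, with $R(\infty)=1$ and $R(1)=\kappa$.

For each $z$ with $|z|=\rho$, the answers $u_k=z^k/(1-m\Gamma(z))$ and states $x_k=(zI-A)^{-1}Bu_k$ form a run in $\mathbb C\cong\mathbb R^2$. It has $v_k=z^k$ and $w_k=-R(z)z^k$. On the window beginning at time $k$,
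$$Q(H)=-q^k\operatorname{Re}\big(R(z)M_H(z)\big).$$
Collect the numbers $-\operatorname{Re}(R(z)M_H(z))$, for the finitely many generators $H$ of $\mathcal H_T$, into a vector depending on $z$.

Suppose a convex combination of these vectors were entrywise nonnegative. Scale the corresponding runs by the square roots of the weights and place them in orthogonal planes. By Lemma 1 this gives a $T$-consistent run with $\|v_k\|=\rho^k$. That is impossible, since consistency implies $\|v_k\|\le(L-m)\|y_k\|$.

The compact convex hull of the vectors is therefore strictly separated from the nonnegative orthant. This yields $H\in\mathcal H_T$ with $\operatorname{Re}(RM_H)>0$ on $|z|=\rho$. Apply Lemma 3 and define
$$\Phi(z):=R(z)\,\frac{1-\chi_-(z)}{1-\chi_+(q/z)}.$$
This function is analytic on $|z|\ge\rho$, and $\Phi(\infty)=1$. On the circle $q/z=\bar z$, so $\Phi=RM_H/(c|1-\chi_+|^2)$ has positive real part. Harnack's inequality and (4) give
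$$\kappa\,\frac{1-q}{1-q^T}\le\Phi(1)\le\frac{1+\rho}{1-\rho}.$$
Thus $\kappa(1-\rho)^2\le1-\rho^{2T}$, which contradicts $\rho<\rho_T$.

(b) Equation (15) is equivalent to $\kappa(1-b)=(1+\rho)/(1-\rho)$. Hence $(y,s)=(1,-2m\rho/(1-\rho))$ is fixed when $u=0$, and (16) has the form (1).

By Lemma 1, every interval $[i,j]$ of at most $T$ indices satisfies
$$\sum_{k=i}^j\langle v_k,w_k\rangle-\sum_{k=i+1}^j\langle v_k,w_{k-1}\rangle\ge0.$$
Apply this to $[l,l+T-1]\cap[0,n]$ with weight $q^{-l}$, where $q=\rho^2$, and sum over $l\in\mathbb Z$. The term $\langle v_k,w_k\rangle$ receives weight $q^{-k}(1+\dots+q^{T-1})$. The term $\langle v_k,w_{k-1}\rangle$ receives weight $q^{-k}(q+\dots+q^{T-1})$. Their ratio is $b$, so

$$\langle v_0,w_0\rangle+\sum_{k=1}^nq^{-k}\langle v_k,w_k-bw_{k-1}\rangle\ge0. \tag{17}$$

Since $v_k+w_k=(L-m)y_k$, the update (16) gives $v_k+s_k=bw_{k-1}-w_k$ for $k\ge1$. Therefore
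$$q^{-1}\|s_{k+1}\|^2=\|s_k\|^2-4\langle v_k,w_k-bw_{k-1}\rangle.$$
Summing with weights $q^{-k}$ and using (17),
$$q^{-n-1}\|s_{n+1}\|^2\le q^{-1}\|s_1\|^2+4\langle v_0,w_0\rangle.$$
The right side is $O(\|x_0\|^2)$ because $\|u_0\|\le L\|y_0\|$. Thus $s_k$ and $v_k=(s_{k+1}/\rho-s_k)/2$ are $O(\rho^k\|x_0\|)$. As $b<\rho$, the recursion $w_k=bw_{k-1}-v_k-s_k$ gives the same bound for $w_k$, and hence for $y_k$. ∎

### B. Arbitrary Methods

**Theorem 2.** *Let $G_T=(20T)^{2T}$ and $\kappa>8G_T$. For every method and every $N$, there are $y_*\ne y_0$ in $\mathbb R^{2N+1}$ and a $T$-consistent run from the initial state such that*
$$\|y_N-y_*\|^2\ge\Big(1-\frac{8G_T}{\kappa}\Big)^N\|y_0-y_*\|^2.$$

*Proof.* Let $\delta=8G_T/\kappa$. Put $c_k=(\delta(1-\delta)^k)^{1/2}$ for $k<N$ and $c_N=(1-\delta)^{N/2}$. After the method produces $y_k$, choose a unit vector $e_k$ orthogonal to
$$\mathcal E_k:=\operatorname{span}\{y_1-y_0,\dots,y_k-y_0,\ e_0,\dots,e_{k-1}\}.$$
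At the end, set $y_*:=y_0-\sum_{j=0}^Nc_je_j$ and $p_k:=\sum_{j=k}^Nc_je_j$. Whatever the later choices are,
$$p_k\perp\mathcal E_k,\qquad\|p_k\|^2=(1-\delta)^k,\qquad y_i-y_*\in p_k+\mathcal E_k\quad(i\le k).$$

At step $k<N$, keep the latest $T-1$ samples and choose $u_k$ by Lemma 5, with points measured from $y_*$. Condition (11) depends on $p_k$ only through its norm and its inner products with $\mathcal E_k+\mathbb Re_k$. These are known at step $k$, so $u_k$ can be chosen before $e_{k+1},\dots,e_N$.

Every window is then safe, and hence consistent with $y_*$. Finally, $\|y_N-y_*\|\ge\|p_N\|$. ∎

Any sample may be deleted from a safe configuration. The theorem therefore also holds if the method itself decides, at each step, which retained sample to discard.

### C. Periodic Methods

**Theorem 3.** *For each $\varepsilon\in(0,1/2)$ there is $c_\varepsilon>0$ with the following property. For all $T\ge1$ and $\kappa>1$, some periodic linear method has a window-$T$ rate $\rho$ with*
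$$1-\rho\ge c_\varepsilon\min\Big\{\frac{2^{c_\varepsilon T}}{\kappa},\ \kappa^{-1/2-\varepsilon}\Big\}.$$

*Proof.* For $T<4$, use Theorem 1(b). Otherwise fix $s$ so large that $n_s\le\nu^{1+\varepsilon}$, where $\nu=2^s$. Let
$$J:=\min\Big\{\Big\lfloor\frac{T-4}{2n_s}\Big\rfloor,\ \Big\lfloor\frac{\log\kappa}{2\log\nu}\Big\rfloor\Big\},\qquad \ell:=Jn_s+2.$$

One period starts from a point $c$ and runs $\mathrm{Step}_J(0,c)$. Each query of that procedure is replaced by a *round*, which queries all retained points again and then the new point. A round has at most $\ell\le T/2$ queries, so two consecutive rounds lie in one window. Every retained point occurs in the previous round, and so it receives the same answer again. The hypothesis of Lemma 6 therefore holds in every $T$-consistent run.

Let $(y,u)$ be the last sample, and put $\sigma=\sigma_J$ and $\theta=m/\sigma=\nu^{2J}/\kappa\le1$. The next period starts from
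$$c^+:=\frac{c-u/\sigma+\theta y}{1+\theta}.$$
Consistency gives $\langle u,y\rangle\ge m\|y\|^2$. Together with (13), this yields
$$(1+\theta)\|c^+\|^2\le\|c-u/\sigma\|^2+\theta\|y\|^2\le\|c\|^2-\frac2\sigma\langle u,y\rangle+\theta\|y\|^2\le\|c\|^2.$$

Take as state the point $c$ and the answers of the current period. Each query is $c$ plus a fixed linear combination of those answers, so the method is periodic and has the form (1). An incomplete period amplifies any state by a bounded factor, because $\|u_k\|\le L\|y_k\|$.

A period has at most $2\ell n_s^J$ queries. The method thus has window-$T$ rate $\rho=(1+\theta)^{-1/(4\ell n_s^J)}$. Up to factors depending only on $\varepsilon$,
$$1-\rho\ \gtrsim\ \frac{\nu^{(1-\varepsilon)J}}{\ell\kappa}\ \gtrsim\ \frac{\nu^{(1-2\varepsilon)J}}{\kappa}.$$
The two possible values of $J$ give the two terms in the theorem. ∎

### D. The Number of Gradients in a Lyapunov Function

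We now state the main result.

**Theorem 4.** *(a) The smallest rate of a value-free Lyapunov function with window $T$, over all LTI methods, is $\rho_T$.*

*(b) If any span method has a value-free Lyapunov function with $r$ gradients and rate $\rho$, then*
$$1-\rho^2\le\frac{8(r+1)(40r+20)^{4r+2}}{\kappa}.$$
*In particular, for fixed $\varepsilon>0$, a rate with $1-\rho\ge\kappa^{-1+\varepsilon}$ requires $r=\Omega(\log\kappa/\log\log\kappa)$.*

*(c) For fixed $\varepsilon>0$, some periodic linear method has a value-free Lyapunov function with $r=O(\log\kappa)$ gradients and $1-\rho=\Omega(\kappa^{-1/2-\varepsilon})$.*

*Proof.* Parts (a) and (c) follow from Theorems 1 and 3 together with Lemma 2.

For (b), let $T=2r+1$ and $\delta=8G_T/\kappa$. The claim is trivial if $\delta\ge1$. Otherwise fix $N$, a sufficiently large dimension, and $y_0\neq y_*=0$. Answer the queries
$$\hat y_{0,1},\dots,\hat y_{0,r},\ y_0,\ \hat y_{1,1},\dots,\hat y_{1,r},\ y_1,\ \dots,\ \hat y_{N,1},\dots,\hat y_{N,r}$$
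in this order. Begin with the empty configuration, with $\mathcal E=\{0\}$ and $p=y_0$.

At each query, keep the latest $T-1$ samples and add to $\mathcal E$ the component of the query orthogonal to $p$. Then answer by Lemma 5. That lemma allows any coefficient $a_n$, so it also applies to probes that depend on $y_*$.

Throughout, $y_0\in p+\mathcal E$ and all answers lie in $\mathcal E$. The span property gives $y_N\in p+\mathcal E$ at the end, so
$$\|y_N\|^2\ge(1-\delta)^{N(r+1)+r}\|y_0\|^2.$$

The probes at times $k$ and $k+1$, together with $y_k$, are $T$ consecutive queries. One function in $S_{m,L}$ minimized at the origin interpolates them. Hence (2) holds at every step, and $\|y_N\|^2\le c\rho^{2N}\|y_0\|^2$. Letting $N\to\infty$ gives
$$\rho^2\ge(1-\delta)^{r+1}\ge1-(r+1)\delta.\qquad∎$$

## V. Numerical Illustration

The table lists the solution of (15) for $\kappa=100$.

| $T$ | 1 | 2 | 3 | 5 | 10 | 20 | $\infty$ |
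|---|---|---|---|---|---|---|---|
| $\rho_T$ | 0.9802 | 0.9622 | 0.9474 | 0.9272 | 0.9074 | 0.9008 | 0.9 |

The first entry is the gradient descent rate $(\kappa-1)/(\kappa+1)$, and the limit is the triple momentum rate. In general, (15) gives
$$1-\rho_T<\min\{2T/\kappa,\ \kappa^{-1/2}\}.$$

The asymptotic test in [1, Theorem 2], with a multiplier in $\mathcal H_T$, uses only the inequalities of Lemma 1 on $T$ consecutive samples. Any rate that it certifies therefore holds for all $T$-consistent runs, and is at least $\rho_T$ by Theorem 1(a). The finite step bounds of the triple momentum method are $O((1-\kappa^{-1/2})^N)$ [7]. For this method the test is thus inexact for every finite $T$ and every $\kappa>1$. This does not conflict with the agreement observed in [1] for particular heavy-ball tunings.

## VI. Conclusion

Function values can be dropped from finite step analysis without loss, but they cannot be replaced by a bounded number of gradients in a Lyapunov proof of acceleration. For LTI methods and consecutive gradients, the exact tradeoff is $\kappa(1-\rho)^2=1-\rho^{2T}$. Time-varying methods need exponentially fewer gradients. For the rate $1-\kappa^{-1/2-\varepsilon}$ with $0<\varepsilon<1/2$, the least number lies between the orders $\log\kappa/\log\log\kappa$ and $\log\kappa$.

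Two questions remain open. We have not closed the $\log\log\kappa$ gap. We also do not know whether $O(\log\kappa)$ gradients suffice when $\varepsilon=0$.
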